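# Optimal Pricing for a Unit-Demand Buyer and Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller repeatedly receives an adversarially chosen bundle of some of $d$ items, posts one price for it, and sees only whether the buyer accepts. The buyer has fixed, unknown item values and values a bundle at its best item.

We determine the optimal regret of this problem. Although the valuation has only $d$ parameters, the regret is $\Theta(d^2+d^2\log\log T/\log d)$ for $T\ge d^4$, and it is $\Theta(d^{2/3}T^{1/3})$ for $d\le T\le d^4$. Both bounds are attained in polynomial time. We also identify the exact coefficient of $\ln\ln T$ for every $d$, in terms of a one-player game with integer counters. It equals $1/\ln2+3/\ln5$ for two items and grows like $d^2/(2\ln d)$.

If the context may also scale the item values, the regret is $\Theta(d^{2/3}T^{1/3})$ for all $T\ge d$, already with two items. Finally, we show that over long horizons, pricing a $3$-sparse linear valuation is as hard as pricing a dense one.

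## 1 Introduction

In the *unit-demand pricing problem* a buyer has a hidden vector $w\in[0,1]^d$ of item values. In round $t$ an adversary picks a nonempty bundle $B_t\subseteq[d]$, which is worth $u_t=\max_{j\in B_t}w_j$ to the buyer. The seller posts a price $y_t$, learns whether $y_t\le u_t$, and suffers the pricing loss
$$u_t-y_t\cdot\mathbf 1\{y_t\le u_t\}.$$
She never learns which item the buyer wanted. We write $\mathrm{Reg}(d,T)$ for the minimax expected total loss (the *regret*) over $T$ rounds.

This buyer is one of the two motivating examples for the binary feedback framework of Liu, Paes Leme and Schneider [7]. They describe it as a pricing problem, but their $O(d^2)$ bound is for the symmetric loss $|y_t-u_t|$. We ask how much revenue the seller must lose.

A single item costs $\Theta(\log\log T)$ [5], and a linear valuation with $d$ parameters costs $O(d\log\log T+d\log d)$ [7]. The natural guess is therefore about $d\log\log T$. We know of no earlier upper bounds beyond two immediate ones. Treating every bundle as a separate product gives $O(2^d\log\log T)$, and pricing slightly below the best known upper bound gives $O(\sqrt{dT})$.

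**Optimal regret bounds for bundles.** The natural guess is off by a factor of almost $d$.

**Theorem 1.** *For every $d\ge2$,*
$$\mathrm{Reg}(d,T)=\begin{cases}\Theta\big(d^{2/3}T^{1/3}\big)& \text{if } d\le T\le d^4,\\[4pt] \Theta\Big(d^2+\dfrac{d^2\log\log T}{\log d}\Big)&\text{if } T\ge d^4.\end{cases}$$
*The lower bounds hold for sequences of two-item bundles fixed in advance.*

The factor $d^2$ appears because one item can hide behind another. If $\{j,k\}$ keeps selling at a price close to $w_k$, item $j$ may still be worth a little more. Only a no-purchase on a bundle containing $j$ rules this out, and only to the precision at which $w_k$ is known. So the seller pays for pairs of items, and she pays again as her precision improves. The saving of $\log d$ comes from the fact that the no-purchases spent on different items $j$ can all be made to sharpen the same number $w_k$.

**The counter game.** This interaction can be described exactly. Suppose that $D$ items hide behind item $k$. Let $c_0$ be the number of known bits of $w_k$, and suppose the seller has verified that $w_j\le w_k+2^{-c_j}$. She can then afford about $2^{c_j}$ sales of $\{j,k\}$. A scan with that many steps gains $c_j$ further bits of $w_k$ at the cost of one no-purchase. The same no-purchase verifies item $j$ to the new precision.

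This leads to a game with counters $c_0,\dots,c_D$, all initially $1$. A move picks $j\in\{0,\dots,D\}$ and replaces both $c_0$ and $c_j$ by $c_0+c_j$. Let $A_D(n)$ be the least possible value of $c_0$ after $n$ moves, and define
$$\rho_D=\inf_{n\ge1}A_D(n)^{1/n},\qquad \kappa_D=\frac1{\ln\rho_D},\qquad C_d=\sum_{D=0}^{d-1}\kappa_D .$$

**Theorem 2.** *For every $d\ge1$,*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(d,T)}{\ln\ln T}=C_d .$$
*Here $C_1=\frac1{\ln2}$, $C_2=\frac1{\ln2}+\frac3{\ln5}$, and $C_d=(1+o(1))\frac{d^2}{2\ln d}$ as $d\to\infty$.*

The algorithmic difficulty is that the seller does not know which item hides behind which, so she cannot tell which value her feedback is about. Our algorithm never tries to find out. Every item runs its own ascending search, and all searches take their step sizes from one shared grid.

**Extensions.** In the *weighted* problem the context is a vector $x_t\in[0,1]^d$ and $u_t=\max_jw_jx_{t,j}$. A single known item now provides a continuum of places to hide, and the polynomial regime never ends.

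**Theorem 3.** *For $T\ge d\ge2$, the optimal regret of the weighted problem is $\Theta(d^{2/3}T^{1/3})$.*

The other example in [7] is a sparse linear valuation: $u_t=\langle v,x_t\rangle$, where $v$ and $x_t$ lie in the Euclidean unit ball and $v$ has few nonzero entries. They prove an $\Omega(\sqrt d)$ pricing lower bound for $1$-sparse vectors. That leaves open whether sparsity reduces the coefficient of $\log\log T$.

**Theorem 4.** *Let $d\ge3$, and let $T\ge\exp(\ln^2d)$ exceed an absolute constant. Contextual pricing has regret $\Omega(d\log\log T)$ even if $v$ is known to be $3$-sparse.*

For $T\ge2^d$ this matches the upper bound of [7] for arbitrary $v$.

**Summary of main results.**

- Polynomial-time algorithms for bundles (Section 2.2) and for weighted contexts (Section 2.3).
- Matching lower bounds for all $T\ge d\ge2$ (Sections 3.1 and 3.2), and the exact leading constant for bundles (Section 3.3).
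- A lower bound for sparse pricing that is tight over long horizons (Section 4).

**Related work.** Contextual pricing with linear valuations was developed in [2, 8, 10, 7]. The optimal $O(\sqrt d)$ bound for the symmetric loss on the Euclidean ball was obtained recently [3]. Lipschitz valuations are known to have polynomial pricing regret [9], but they form a nonparametric class. Unit-demand valuations have been studied in distributional learning models [1], and with item prices and observed choices [12].

We use several ideas from earlier work. Ascending search, and lower bounds that count histories with few no-purchases, come from Kleinberg and Leighton [5]. Randomizing between two nearby guesses follows [7]. Our weighted algorithm is a version of Winnow [6] combined with the random exploration used for apple tasting [4]. The lower bound of Section 3.1 adapts the standard one for apple tasting [4, 11].

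## 2 Optimal Unit-Demand Pricing

The adversary fixes the valuation before the first round. It may choose each context based on past prices and outcomes, but it does not see the seller's current or future coins. All upper bounds hold against such an adversary. Among the lower bounds, only those of Theorems 2 and 4 use adaptivity. The loss of a round is never negative, and a no-purchase costs at most $1$.

### 2.1 Growth rate of the counter game

Observe that $c_0$ is always the largest counter.

**Lemma 5.** *We have $A_D(n)^{1/n}\to\rho_D$ as $n\to\infty$. Moreover $\rho_0=2$, $\rho_1=5^{1/3}$, and for all integers $D,r\ge1$,*
$$\frac{D}{\ln(D+1)}\le\kappa_D\le\frac{D+r}{\ln(r+1)} .$$

*Proof.* After an optimal play of $n$ moves, all counters are at most $A_D(n)$. Moves are monotone and homogeneous in the counters, so $A_D(n+m)\le A_D(n)A_D(m)$. Fekete's lemma gives the limit.

Playing each of $1,\dots,D$ once shows that $A_D(D)\le D+1$, which gives the lower bound on $\kappa_D$. For the upper bound, consider $D+r$ consecutive moves that start with $c_0=a$. A move can add less than $a$ to $c_0$ only if it is the first use of some $j\ne0$ in this stretch. So $c_0$ grows by a factor of at least $r+1$, and $\rho_D^{D+r}\ge r+1$.

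For $D=0$ every move doubles $c_0$. For $D=1$ the two counters are equal at the start and after each move of type $1$. From such a state, $i$ moves of type $0$ followed by one of type $1$ multiply both by $2^i+1$. We have $2^i+1\ge5^{(i+1)/3}$, with equality at $i=2$. This is checked directly for $i\le2$, and after that the left side grows by a factor of at least $9/5>5^{1/3}$ per step. Any trailing moves of type $0$ double $c_0$. Hence $\rho_1=5^{1/3}$. ∎

Taking $r=\lceil D/\ln D\rceil$ gives $\kappa_D=(1+o(1))D/\ln D$. This proves the statements about $C_d$ in Theorem 2. In particular $C_d=\Theta(d^2/\log d)$ for $d\ge2$. We do not have a closed form for $\rho_D$ when $D\ge2$.

### 2.2 Bundles with $O(d^2+d^2\log\log T/\log d)$ regret

Let $T\ge2$, and set
$$M=C_d\ln\log_2T+d^2,\qquad K=\lceil16\sqrt M\rceil\ge16d .$$

The algorithm keeps a growing set of *marks*. The half-open intervals $[a,b)$ between consecutive marks are called *cells*. Each item $j$ has a *ceiling* $h_j$, which is a true upper bound on $w_j$. It also has a *pointer* $p_j$, which need not be a lower bound. To *reset* $j$ is to move $p_j$ to the $K$-th mark below $h_j$, or to $0$ if there are fewer than $K$ such marks.

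> **Algorithm 1: Shared Grid Pricing**
>
> Mark all multiples of $\frac1{2K^2}$ in $[0,1+\frac1{2K^2}]$. Set every ceiling to the top mark and reset every item. In each round $t$:
>
> 1. Let the *leader* $j$ be an item of $B_t$ with the largest ceiling.
> 2. Let $[a,b)$ be the cell containing $p_j$. Set $g=h_j-a$ and $q=\min\{p_j+Kg(b-a),\,b\}$.
> 3. If $g\le1/T$, post $y_t=p_j$. Otherwise post $p_j$ or $q$ with probability $1/2$ each. Posting $q$ is called a *probe*.
> 4. After a purchase, set $p_j\leftarrow y_t$.
> 5. After a no-purchase, mark $p_j$ and $y_t$. Then, for each $i\in B_t$, set $h_i\leftarrow\min\{h_i,y_t\}$, and reset $i$ if $h_i\le p_i$.

At the start of every round each $h_i$ is a mark, $w_i<h_i$, and $p_i<h_i$. In particular $u_t<h_j$ for the leader $j$. A reset puts the pointer on a mark within $1/(2K)$ of the ceiling. Until the next reset the pointer can only rise and the ceiling can only fall. Therefore, in every round,
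$$Kg\le\tfrac12. \tag{1}$$

Let $F$ be the number of no-purchases. Let $Z$ be the number of resets, including the initial ones.

**Lemma 6.** $Z\le4dK+2dF/K$.

*Proof.* Consider two consecutive resets of an item $j$, at which its ceiling is $h$ and then $h'$. Let $p$ be its pointer just before the second reset, so that $0<h'\le p<h$. The intervals $[h',h)$ obtained in this way for item $j$ are disjoint.

If the pointer moved between the two resets, then the price $p$ was accepted in some round $t$ led by $j$ during that time. Then $p\le u_t<h$, so $[h',h)$ contains one of $w_1,\dots,w_d$. This happens at most $d$ times.

Otherwise $p$ was the $K$-th mark below $h$. Then $[h',h)$ contains at least $K$ of the final cells, of which there are at most $2K^2+1+2F$.

So item $j$ is reset at most $1+d+(2K^2+1+2F)/K\le4K+2F/K$ times. ∎

Call a round *low* if $u_t<p_j$, where $j$ is the leader. Whether a round is low is determined before its coin is tossed, and a low round resets its leader with probability at least $1/2$. So the expected number of low rounds is at most $2\,\mathbb E Z$. Every other no-purchase is a probe with $p_j\le u_t<q$. We call these rounds *sharp*.

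**Lemma 7.** *There are at most $M$ sharp rounds.*

*Proof.* Number the items so that $w_1\le\dots\le w_d$. Fix $k$, and consider the sharp rounds in which $k$ is the largest index in the bundle. Number them $s=1,2,\dots$. Let $j_s$, $[a_s,b_s)$ and $g_s$ be the leader, cell and value of $g$ in round $s$, and let $I_s$ be the interval $[p_{j_s},q)$ of that round.

The interval $I_s$ contains $w_k$ and becomes a cell at the end of the round. Since cells are only ever subdivided,
$$w_k\in I_s\subseteq[a_s,b_s)\subseteq I_{s'}\qquad\text{for all }s'<s. \tag{2}$$

Play the counter game with $D=k-1$. Counter $0$ belongs to item $k$, and counter $j$ belongs to item $j$ for $1\le j<k$. Move $s$ picks the counter of $j_s$. Let $e_s$ be the value of that counter before the move, and let $\gamma_s$ be the value of $c_0$ after it. Thus $\gamma_0=1$ and $\gamma_s=\gamma_{s-1}+e_s$. We show by induction that
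$$Kg_s\le2^{-e_s}\qquad\text{and}\qquad K|I_s|\le2^{-\gamma_s}.$$

If the counter of $j_s$ has never changed, the first inequality is (1). Otherwise it last changed at some move $s'<s$, so $e_s=\gamma_{s'}$. Item $j_s$ was in the bundle of round $s'$, so its ceiling is at most the right end of $I_{s'}$. By (2), $a_s$ is at least the left end of $I_{s'}$. Hence $Kg_s\le K|I_{s'}|\le2^{-e_s}$.

Next, $K(b_s-a_s)\le2^{-\gamma_{s-1}}$. This follows from (2) if $s>1$, and from the initial mesh if $s=1$. By the definition of $q$,
$$K|I_s|\le Kg_s\cdot K(b_s-a_s)\le2^{-\gamma_s},$$
which completes the induction.

A probe requires $g_s>1/T$, so every move has $e_s<\log_2T$. Since $A_D(n)\ge\rho_D^n$, we have $c_0\ge\log_2T$ after $\lceil\kappa_{k-1}\ln\log_2T\rceil$ moves. From then on counter $0$ cannot be picked, and each other counter can be picked at most once. So there are at most $\kappa_{k-1}\ln\log_2T+k$ moves. Summing over $k$ proves the lemma. ∎

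It remains to check that walking through the cells created by other items is cheap.

**Lemma 8.** *The expected loss from purchases is at most $2+4\,\mathbb EZ+12d\,\mathbb EF/K$.*

*Proof.* A purchase loses at most $h_j-p_j\le g$. Purchases with $g\le1/T$ lose at most $1$ in total. In every other round $g$ is determined before a fair coin decides whether to probe. So the expected sum of $g$ over those rounds is twice its expected sum over probes.

Fix an item $j$, and divide the probes it leads into *visits*. A visit ends when any no-purchase occurs, whoever leads it, or when $p_j$ reaches the right end of its cell. During a visit, $[a,b)$ and $g$ are constant. Every probe of the visit except the last advances $p_j$ by $Kg(b-a)$ within the cell. So a visit has at most $1+1/(Kg)$ probes, and by (1) their values of $g$ sum to at most $2/K$.

To count visits, consider the number of marks strictly between $p_j$ and $h_j$. It is less than $K$ after a reset. Apart from resets, it grows by at most two per no-purchase. It drops by one whenever $p_j$ reaches the right end of a cell. If $j$ is reset $Z_j$ times, it therefore has at most $(KZ_j+2F)+F+1$ visits.

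Summing over items, the sum of $g$ over all probes is at most $2Z+6dF/K+2d/K$. The lemma follows because $4d/K\le1$. ∎

**Theorem 9.** *The expected regret of Shared Grid Pricing is at most $M+O(d\sqrt M)$.*

*Proof.* By Lemma 7, the bound on low rounds, and Lemma 6,
$$\mathbb EF\le M+2\,\mathbb EZ\le M+8dK+\frac{4d}{K}\,\mathbb EF .$$
Since $4d/K\le1/4$ and $d\le\sqrt M$, this gives $\mathbb EF=O(M)$. Hence both $d\,\mathbb EF/K$ and $\mathbb EZ$ are $O(d\sqrt M)$. The first inequality now gives $\mathbb EF\le M+O(d\sqrt M)$, and Lemma 8 adds another $O(d\sqrt M)$. ∎

This proves the upper bound of Theorem 2, and that of Theorem 1 for $T\ge d^4$.

### 2.3 Weighted contexts with $O(d^{2/3}T^{1/3})$ regret

Bundles are the case $x_t\in\{0,1\}^d$, so the next algorithm applies to them too. Let $n=\lceil(T/d)^{1/3}\rceil$. An *expert* is a pair $(j,\theta)$ with $j\in[d]$ and $\theta\in\{0,n^{-2},2n^{-2},\dots,1\}$. Its *bid* in round $t$ is $\theta x_{t,j}$.

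> **Algorithm 2: Optimistic Pricing**
>
> Give every expert weight $1/n$. In each round $t$:
>
> 1. Let $m_t$ be the largest $y\ge0$ such that the experts bidding at least $y$ have total weight at least $1$. If there is no such $y$, let $m_t=0$.
> 2. With probability $n^{-2}$, *probe* by posting $y_t=m_t+n^{-2}$. Otherwise post $y_t=m_t$.
> 3. After a no-purchase, delete all experts bidding at least $y_t$.
> 4. After an accepted probe, raise to $1$ the weight of every remaining expert bidding more than $m_t$.

**Theorem 10.** *The expected regret of Optimistic Pricing is at most $6dn$.*

*Proof.* An expert $(j,\theta)$ with $\theta\le w_j$ is never deleted. For each $j$, call the one with the largest such $\theta$ the *true expert* of $j$.

Let $k$ attain the maximum in $u_t$. If $w_k<1/n$, then $u_t<1/n$. Otherwise the true expert of $k$ and the $n-1$ experts just below it all bid at least $u_t-1/n$, and their total weight is at least $1$. In both cases $u_t-m_t\le1/n$.

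The experts bidding more than $m_t$ have total weight less than $1$. So there are fewer than $n$ of them, and each has weight $1/n$. If a probe is accepted, the true expert of $k$ is among them, because it bids more than $u_t-n^{-2}\ge m_t$. Its weight then becomes $1$ for good. Hence at most $d$ probes are accepted, and each adds less than $n$ to the total weight.

There are four sources of loss.

- A no-purchase at $m_t$ requires $m_t>0$, so it deletes weight at least $1$. The initial weight is at most $2dn$, so this happens at most $3dn$ times.
- The expected number of rejected probes is at most $T/n^2\le dn$.
- A round with $u_t\ge m_t+n^{-2}$ is an accepted probe with probability $n^{-2}$. So there are at most $dn^2$ such rounds in expectation, and each loses at most $1/n$.
- Every other purchase loses less than $n^{-2}$, for a total of at most $dn$.

These add up to $6dn$. ∎

This proves the upper bound of Theorem 3, and that of Theorem 1 for $T\le d^4$.

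### 2.4 Polynomial time implementation

Algorithm 1 stores two numbers per item and a sorted list of $O(K^2+F)$ marks, whose expected length is $O(M)$. A round therefore takes $\mathrm{poly}(d,\log\log T)$ arithmetic operations in expectation. A round of Algorithm 2 sorts $O(dn^2)$ bids, which takes $\mathrm{poly}(d,T)$ operations.

## 3 Optimality

Our constructions may use fewer than $T$ rounds. The remaining rounds can be filled arbitrarily, since losses are nonnegative.

### 3.1 Short horizons

**Lemma 11.** *Let $T\ge d\ge2$. Every algorithm has regret $\Omega(d^{2/3}T^{1/3})$ for weighted contexts, and $\Omega(\min\{d^{2/3}T^{1/3},d^2\})$ for bundles.*

*Proof.* Let $D=\lfloor d/2\rfloor$. Take $n=\lfloor(T/d)^{1/3}\rfloor$ in the weighted case, and the smaller of this number and $d-D$ for bundles. Put $\theta_k=1-k/(2n)$ for $k\in[n]$.

The values $w_1,\dots,w_D$ are drawn independently. Each equals $0$ with probability $1/2$, and equals $\theta_k+1/(4n)$ with probability $1/(2n)$ for each $k\in[n]$.

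For each $j\in[D]$, the adversary runs phases $k=1,\dots,n$ in this order. Phase $(j,k)$ repeats $n^2$ times a context of value $\max\{w_j,\theta_k\}$. For bundles we set $w_{D+k}=\theta_k$ and offer $\{j,D+k\}$. In the weighted case we set $w_d=1$ and give weight $1$ to item $j$, weight $\theta_k$ to item $d$, and weight $0$ to the rest. This takes $Dn^3\le T$ rounds.

Fix a phase $(j,k)$, the coins, and all values except $w_j$. Compare the runs with $w_j=0$ and with $w_j=\theta_k+1/(4n)$. They agree before the phase, because $\theta_k+1/(4n)<\theta_{k'}$ for all $k'<k$.

If the first run posts a price above $\theta_k$ during the phase, it loses at least $1/2$ there. If it does not, the two runs agree throughout the phase, and the second loses at least $n/4$. So the expected loss of the phase is at least
$$\min\Big\{\frac12\cdot\frac12,\ \frac1{2n}\cdot\frac n4\Big\}=\frac18 .$$
The total is at least $Dn/8$. ∎

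This completes the proof of Theorem 3, and of Theorem 1 for $T\le d^4$. It also gives $\Omega(d^2)$ for all $T\ge d^4$.

### 3.2 Long horizons

The next two lower bounds share a setup. Fix $0<\lambda\le1/(4d)$, and draw each $w_k$ independently and uniformly from
$$\big[\,1-2\lambda(d-k+1),\ \ 1-2\lambda(d-k+1)+\lambda\,\big].$$
All values are at least $1-2d\lambda\ge1/2$. Also $w_k+\lambda\le w_{k+1}$ for $k<d$, and $w_d+\lambda\le1$.

The schedule consists of *blocks*, indexed by items $k$ in decreasing order. Block $k$ is a sequence of *phases*, each of which repeats one bundle $\{j,k\}$ with $j\le k$. The schedule may depend on past feedback, but not otherwise on $w$.

Fix the coins and all values except $w_k$. The history before block $k$ is then the same for every $w_k$, because all earlier bundles contain a better item. Within block $k$, the history is determined by the positions of the no-purchases.

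The following lemma says that a seller who can have tried only a few different prices cannot safely make a long run of sales.

**Lemma 12.** *Let $R\ge1$, and suppose the algorithm has expected regret at most $R$ against the schedule for every vector in $[0,1]^d$. Fix a phase of block $k$ with bundle $\{j,k\}$, and an event $\mathcal E$ on which this phase consists of $N$ purchases. Let $Q\ge1$. Assume that, for every choice of the coins and of the values other than $w_k$, there is a set $Y$ of at most $Q$ numbers such that on $\mathcal E$:*

- *if $j<k$, every price rejected for $\{j,k\}$ earlier in the block lies in $Y$;*
- *if $j=k$, the highest price of the phase lies in $Y$.*

*Then $\Pr[\mathcal E]\le\frac{2R}{\lambda}\sqrt{Q/N}$.*

*Proof.* Let $\delta=\lambda/\sqrt{QN}\le\lambda$. Let $\mathcal B$ be the event that $Y$ meets $(w_k,w_k+\delta]$ if $j<k$, or meets $[w_k-\delta,w_k]$ if $j=k$. The set $Y$ does not depend on $w_k$, so $\Pr[\mathcal B]\le Q\delta/\lambda$.

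Suppose that $\mathcal E$ occurs and $\mathcal B$ does not. If $j=k$, the phase loses at least $N\delta$.

If $j<k$, rerun the algorithm with the same coins, replacing $w_j$ by $w_k+\delta$. Earlier blocks are unaffected, since their bundles contain an item worth at least $w_k+\lambda$. In block $k$ only the value of $\{j,k\}$ changes. Accepted prices remain accepted. The prices rejected for $\{j,k\}$ before the phase exceed $w_k+\delta$, so they remain rejected. The new run therefore has the same history through the end of the phase, and it loses at least $N\delta$ there.

In both cases, averaging over $w$ and the coins gives $N\delta\cdot\Pr[\mathcal E\setminus\mathcal B]\le R$. Hence
$$\Pr[\mathcal E]\le\frac{Q\delta}\lambda+\frac R{N\delta}=\Big(1+\frac R\lambda\Big)\sqrt{Q/N}\le\frac{2R}\lambda\sqrt{Q/N}.\qquad∎$$

*Proof of Theorem 1.* Only the lower bound $\Omega(d^2\log\log T/\log d)$ for $T\ge d^4$ remains. Let
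$$L=\Big\lfloor\frac{\ln\ln T}{2\ln(8d)}\Big\rfloor .$$
By Lemma 11 we may assume that $L\ge1$ and that $T$ exceeds a large absolute constant. Set
$$\lambda=\frac1{4d},\quad D=\lfloor d/2\rfloor,\quad n=(d-D)DL,\quad \Gamma=(16dn^2)^2,\quad N_i=\Gamma^{(8d)^i}.$$

We use the blocks $k=d,\dots,D+1$. Each block has *levels* $i=1,\dots,L$. Level $i$ has one phase for each $j\in[D]$, which offers $\{j,k\}$ exactly $N_i$ times. This schedule is fixed in advance and has $n$ phases. Since $8d\le(8d)^L\le\sqrt{\ln T}$, we have $\ln\Gamma=O(\ln\ln T)$, and the length of the schedule is at most $n\Gamma^{\sqrt{\ln T}}\le T$.

We will prove a lower bound of $n/8=\Omega(d^2L)$, so we may assume the hypothesis of Lemma 12 with $R=n$.

Call level $i$ of a block *ordinary* if every level $h<i$ of that block had at most $D(i-h)$ no-purchases. Fix the coins and the values other than $w_k$. The number of histories of the first $i-1$ levels that make level $i$ ordinary is at most
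$$\prod_{h<i}(DN_h+1)^{D(i-h)}\le\prod_{h<i}N_h^{\,d(i-h)}\le N_i^{1/4}.$$
The last step uses $d\sum_{m\ge1}m(8d)^{-m}\le1/4$. Each such history contains at most $DL^2\le\Gamma$ rejected prices. So all these prices lie in a set of size at most $\Gamma N_i^{1/4}\le N_i/\Gamma$.

Apply Lemma 12 to the event that level $i$ is ordinary and a given phase of it has only purchases. This event has probability at most $8dn/\sqrt\Gamma=1/(2n)$. So with probability at least $1/2$, every ordinary level of every block contains at least $D$ no-purchases.

Suppose this happens. Consider a block with $r$ no-purchases in total and $L'$ ordinary levels. Then $r\ge DL'$. On the other hand, a level with $r_h$ no-purchases prevents at most $r_h/D$ later levels from being ordinary, so $r\ge D(L-L')$. Therefore $r\ge DL/2$.

Over all blocks there are at least $n/2$ no-purchases, each costing at least $1/2$. The expected regret is at least $n/8$. ∎

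### 3.3 The leading constant

Lemma 7 turns the sharp rounds of Algorithm 1 into plays of the counter game. We now turn plays of the game into an adversary.

*Proof of Theorem 2.* The upper bound is Theorem 9. For the lower bound, fix $d$ and $\lambda$, let $T\to\infty$, and put
$$\Gamma=\lceil\ln T\rceil,\qquad A=\frac{\ln T}{(\ln\ln T)^2}.$$
For each $k\in[d]$, take a longest play of the game with $D=k-1$ that ends with $c_0\le A$. By Lemma 5 it has $(\kappa_{k-1}+o(1))\ln A$ moves. Together these plays have $n=(C_d+o(1))\ln\ln T$ moves. As before, we may assume the hypothesis of Lemma 12 with $R=n$.

Block $k$ has one phase for each move of its play. Suppose move $s$ picks counter $j$, whose value before the move is $e_s$. Phase $s$ offers $\{k\}$ if $j=0$, and $\{j,k\}$ otherwise. It ends at its first no-purchase. If $\Gamma^{e_s}$ rounds pass without one, the phase *times out* and the construction stops. The schedule takes at most $n\Gamma^A\le T$ rounds.

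Let $s'<s$ be the last move that changed the counter picked at move $s$, with $s'=0$ if there is none. Then
$$e_s=1+e_1+\dots+e_{s'} .$$
Fix the coins and the values other than $w_k$. In the absence of time-outs, the history of the first $i$ phases of the block is determined by their lengths. So there are at most $\Gamma^{e_1+\dots+e_i}$ such histories.

- If $j\ne0$, the bundle $\{j,k\}$ has appeared only among the first $s'$ phases. The number of prices that can end one of these phases is at most $\sum_{i\le s'}\Gamma^{e_1+\dots+e_i}\le2\Gamma^{e_s-1}$.
- If $j=0$, then $s'=s-1$. When phase $s$ times out, its highest price is determined by the history of the first $s-1$ phases. So that price takes at most $\Gamma^{e_s-1}$ values.

By Lemma 12, a given phase times out with probability at most $\frac{2n}\lambda\sqrt{2/\Gamma}$. The probability that any phase times out is thus $O(n^2/\sqrt\Gamma)=o(1)$. If none does, the seller suffers $n$ no-purchases, each costing at least $1-2d\lambda$. Hence
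$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(d,T)}{\ln\ln T}\ge(1-2d\lambda)\,C_d .$$
Letting $\lambda\to0$ completes the proof. ∎

**Remark.** Suppose the allowed bundles are the cliques of a graph on the items, including singletons. Given an ordering of the items, let $D_k$ be the number of neighbors of $k$ that precede it. In Lemma 7 and in the proof above, only these neighbors need counters. The optimal coefficient of $\ln\ln T$ is therefore the maximum of $\sum_k\kappa_{D_k}$ over all orderings. Algorithm 1 attains it without knowing the graph.

## 4 Impossibility Result for Sparse Pricing

Hiding also explains the cost of sparse linear valuations. In the construction below the true value is $1/4$ in every round. However, each unused pair of coordinates might conceal a better valuation, and ruling this out takes a full search for every pair.

*Proof of Theorem 4.* Let $r=\lfloor(d-1)/2\rfloor$, and let $\mathbf e_0,\dots,\mathbf e_{2r}$ be distinct standard basis vectors. For $i\in[r]$ and $\alpha,\beta\in[0,1]$, define
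$$v^0=\tfrac12\mathbf e_0,\qquad v^{i,\beta}=\tfrac12(\mathbf e_0+\beta\mathbf e_{2i-1}+\mathbf e_{2i}),\qquad x^{i,\alpha}=\tfrac12(\mathbf e_0+\mathbf e_{2i-1}-\alpha\mathbf e_{2i}).$$
All of these lie in the unit ball, and the valuations are $3$-sparse. The context $x^{i,\alpha}$ has value $(1+\beta-\alpha)/4$ under $v^{i,\beta}$. It has value $1/4$ under $v^0$, and under $v^{i',\beta}$ for $i'\ne i$.

Set $L=\lfloor\frac14\ln\ln T\rfloor$, $n=rL$ and $\Gamma=128n^2$. Define
$$\delta_1=1,\qquad N_s=\Gamma/\delta_s^2,\qquad \delta_{s+1}=\delta_s/(2N_s).$$
Then $2N_s=(2\Gamma)^{3^{s-1}}$.

The adversary runs blocks $i=1,\dots,r$, each with phases $s=1,\dots,L$. Phase $s$ starts with an interval $[a,a+\delta_s)$, which is $[0,1)$ for $s=1$. Write $\alpha_m=a+m\delta_{s+1}$. The phase offers $x^{i,\alpha_m}$ for $m=1,\dots,N_s$, until the first no-purchase. If that occurs at step $m$, the next interval is $[\alpha_{m-1},\alpha_m)$. If there is none, the phase times out and the construction stops.

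We have $3^L\le(\ln T)^{0.3}$ and $\ln(2\Gamma)=O(\sqrt{\ln T})$. So the schedule takes at most $n(2\Gamma)^{3^L}\le T$ rounds.

We will prove a lower bound of $n/8$, so we may assume that the expected regret is at most $n$ for all the valuations above. Fix the coins, and suppose that under $v^0$ phase $s$ of block $i$ times out, with interval $[a,a+\delta_s)$. Take any $\beta\in[a+\frac34\delta_s,\,a+\delta_s)$.

The run under $v^{i,\beta}$ has the same history through this phase. Indeed, earlier blocks are unaffected. In block $i$, every purchase so far had price at most $1/4$ and $\alpha\le\beta$, and every no-purchase had price above $1/4$ and $\alpha>\beta$.

During phase $s$ we have $\alpha\le a+\delta_s/2$, so the run under $v^{i,\beta}$ loses at least $N_s\delta_s/16$. Averaging over the coins and over a uniform $\beta\in[0,1]$ gives
$$n\ \ge\ \Pr_{v^0}[\text{this phase times out}]\cdot\frac{\delta_s}4\cdot\frac{N_s\delta_s}{16}\ =\ \frac\Gamma{64}\,\Pr_{v^0}[\text{this phase times out}].$$

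So under $v^0$ each phase times out with probability at most $1/(2n)$. With probability at least $1/2$, all $n$ phases end in a no-purchase of cost $1/4$. The expected regret under $v^0$ is therefore at least $n/8=\Omega(d\log\log T)$. ∎

## References

[1] M.-F. Balcan, F. Constantin, S. Iwata and L. Wang. Learning valuation functions. COLT 2012.

[2] M. Cohen, I. Lobel and R. Paes Leme. Feature-based dynamic pricing. EC 2016.

[3] R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme and M. Russo. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.

[4] D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.

[5] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS 2003.

[6] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

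[7] A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. SODA 2021. arXiv:2003.01703.

[8] I. Lobel, R. Paes Leme and A. Vladu. Multidimensional binary search for contextual decision-making. *Operations Research*, 2018.

[9] J. Mao, R. Paes Leme and J. Schneider. Contextual pricing for Lipschitz buyers. NeurIPS 2018.

[10] R. Paes Leme and J. Schneider. Contextual search via intrinsic volumes. FOCS 2018.

[11] V. Raman, U. Subedi, A. Raman and A. Tewari. Apple tasting: combinatorial dimensions and minimax rates. arXiv:2310.19064, 2023.

[12] A. Roth, A. Slivkins, J. Ullman and Z. S. Wu. Multidimensional dynamic pricing for welfare maximization. arXiv:1607.05397, 2016.
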